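\documentclass[preprint,a4paper,11pt,number]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newproof{pf}{\bf Proof}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cj}{\mathcal{J}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the convergence criterion for row and column balancing in a transportation problem with prescribed zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A transportation plan close to a given non-negative matrix can be sought by rescaling its rows and columns in turn. Rotin, Gusakov and Gusakov proved that this procedure converges geometrically if the initial residual is small compared with a certain coefficient of the matrix. The difficulty is that the coefficient may deteriorate at every iteration. We show that one simple quotient, formed from the coefficient and the residual, never increases. This gives a short self-contained proof of their theorem, with a threshold at least twice as large and a better ratio of the progression. The same idea gives a criterion in terms of relative errors, whose constant cannot be improved.
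\end{abstract}
\end{frontmatter}

\section{Introduction}

An iterative method is easy to analyse when every iteration reduces the error by a fixed factor. Matters are harder when the factor depends on the current point, since it may drift towards 1 before the error has vanished. One remedy is to estimate the drift accumulated along the whole trajectory. Another is to find a single monotone quantity in which the gain in the error pays for the loss in the factor. In this article we apply the second remedy to the main theorem of Rotin, Gusakov and Gusakov \cite{RGG}, who used the first.

Their problem comes from the reconciliation of sales forecasts. Let $\ci=\{1,\dots,n\}$ and $\cj=\{1,\dots,m\}$. We are given a non-negative $n\times m$ matrix $\bm A$ and vectors $\bm p$, $\bm q$ of required totals, with
\begin{equation}
\sum_{i\in\ci}p_i=\sum_{j\in\cj}q_j\,. \label{balance}
\end{equation}
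Write $\bm r(\bm X)$ and $\bm c(\bm X)$ for the vectors of row and column sums of a matrix $\bm X$. We call $\bm X$ \emph{admissible} if
\begin{equation}
\bm r(\bm X)=\bm p\,,\qquad \bm c(\bm X)=\bm q\,,\qquad x_{ij}\ge0\,,\qquad x_{ij}=0\ \text{ whenever }\ a_{ij}=0\,. \label{adm}
\end{equation}
The aim is to find an admissible matrix for which $J(\bm X)=\|\bm X-\bm A\|_2$ is small, though not necessarily minimal. All matrix norms are entrywise. We assume $n,m\ge2$, since otherwise one iteration of the algorithm below solves the problem. We do not assume that the constraints (\ref{adm}) are consistent.

The proof in \cite{RGG} bounds the contraction factor by a product over all previous iterations. The resulting nonlinear recurrence is then treated in two lemmas, by means of logarithms, finite differences and a majorizing sequence. We keep from \cite{RGG} the residual and its one-step contraction estimate, which we prove again in a few lines. The product, the recurrence and both lemmas are no longer needed: it is enough to look at one iteration.

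\section{Balancing algorithm and analysis of its convergence}

\noindent
The algorithm is the classical iterative proportional fitting, or Sinkhorn, procedure \cite{DS,Sinkhorn}. It starts from $\bm X^{(0)}=\bm A$, and each iteration consists of a row step and a column step:
\begin{equation}
x^{(2t+1)}_{ij}=\frac{p_i\,x^{(2t)}_{ij}}{r_i(\bm X^{(2t)})}\,,\qquad
x^{(2t+2)}_{ij}=\frac{q_j\,x^{(2t+1)}_{ij}}{c_j(\bm X^{(2t+1)})}\,,\qquad t=0,1,2,\dots \label{alg}
\end{equation}
Put $p_{\min}=\min_i p_i$, and let $\bm\pi_j(\bm X)$ be the $j$-th normalized column, with entries $\pi_{ij}=x_{ij}/c_j(\bm X)$. The criterion of \cite{RGG} involves the residual
\[
V(\bm X)=\|\bm r(\bm X)-\bm p\|_1+\|\bm c(\bm X)-\bm q\|_1
\]
and the coefficient
\[
\epsilon_p(\bm X)=\min_{\tilde\ci,\,\tilde\cj}\Big\{\min_{j\in\tilde\cj}\sum_{i\notin\tilde\ci}\pi_{ij}+\min_{k\notin\tilde\cj}\sum_{i\in\tilde\ci}\pi_{ik}\Big\}\,,
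\]
where $\tilde\ci\subset\ci$ and $\tilde\cj\subset\cj$ are non-empty proper subsets. Every pair $j\ne k$ occurs in this minimum. For a fixed pair, the best $\tilde\ci$ selects the smaller of $\pi_{ij}$, $\pi_{ik}$ in each row; it can be taken non-empty and proper because both columns sum to 1. Hence
\begin{equation}
\epsilon_p(\bm X)=\min_{j,k}\sum_i\min(\pi_{ij},\pi_{ik})\,,\qquad
\tau(\bm X)\equiv1-\epsilon_p(\bm X)=\frac12\max_{j,k}\|\bm\pi_j-\bm\pi_k\|_1\,. \label{tau}
\end{equation}
Thus $\tau$ is Dobrushin's contraction coefficient \cite{Dobrushin} of the normalized columns.

\begin{theorem}\label{main}
Let (\ref{balance}) hold, and suppose that
\begin{itemize}
\item[a)] the non-negative matrix $\bm A$ has no zero row and no zero column,
\item[b)] $p_i>0$ and $q_j>0$ for all $i$, $j$,
\item[c)] $V(\bm A)<\epsilon_p(\bm A)\,p_{\min}$.
\end{itemize}
Then
\[
\theta\equiv\frac{1-\epsilon_p(\bm A)}{1-V(\bm A)/p_{\min}}<1\,,
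\]
the sequence (\ref{alg}) converges to an admissible matrix $\bm X^{\infty}$, and for all $s\ge0$
\begin{equation}
V(\bm X^{(s)})\le\theta^{\lfloor s/2\rfloor}\,V(\bm A)\,,\qquad
\|\bm X^{(s)}-\bm X^{\infty}\|_1\le\frac{2\,\theta^{\lfloor s/2\rfloor}}{1-\theta}\,V(\bm A)\,. \label{rate}
\end{equation}
\end{theorem}

\begin{pf}
By a) and b), every step multiplies the entries by positive numbers, so the iterates are well defined and have the same zeros as $\bm A$. Consider one iteration $\bm X\to\bm Y\to\bm X'$, and put
\[
\tau=\tau(\bm X)\,,\qquad w=\frac{V(\bm X)}{p_{\min}}\,,\qquad \tau'=\tau(\bm X')\,,\qquad w'=\frac{V(\bm X')}{p_{\min}}\,.
\]
The column step does not change the normalized columns, so $\tau'=\tau(\bm Y)$. Assuming $w<1$, we will show that the quotient $\tau/(1-w)$ does not increase.

First we estimate $w'$. In the row step all entries of a row move in the same direction, so $\|\bm Y-\bm X\|_1=\|\bm r(\bm X)-\bm p\|_1$. Therefore
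\begin{equation}
V(\bm Y)=\|\bm c(\bm Y)-\bm q\|_1\le\|\bm Y-\bm X\|_1+\|\bm c(\bm X)-\bm q\|_1=V(\bm X)\,. \label{mono}
\end{equation}
After the column step only the row sums can be wrong, and
\[
\bm r(\bm X')-\bm p=\bm r(\bm X')-\bm r(\bm Y)=\sum_j\big(q_j-c_j(\bm Y)\big)\,\bm\pi_j(\bm Y)\,.
\]
The coefficients sum to zero by (\ref{balance}), and their absolute values sum to $V(\bm Y)$. So this vector is $V(\bm Y)/2$ times the difference of two convex combinations of the $\bm\pi_j(\bm Y)$. By (\ref{tau}), such a difference has $\ell_1$ norm at most $2\tau'$. With (\ref{mono}) this gives
\begin{equation}
w'\le\tau'w\,. \label{gain}
\end{equation}

Next we estimate $\tau'$. The row step divides row $i$ by $\rho_i=r_i(\bm X)/p_i$. Since $\sum_i|\rho_i-1|\le w$, all $\rho_i$ lie in an interval $[1-a,\,1+b]$ with $a,b\ge0$ and $a+b\le w$. Thus
\[
\frac{\min_i\rho_i}{\max_i\rho_i}\ge\frac{1-a}{1+b}\ge1-w\,,
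\]
and Lemma~\ref{lem} below gives $\tau'(1-w+\tau w)\le\tau$. Combining this with (\ref{gain}), we get
\[
\tau'(1-w)\le\tau(1-\tau'w)\le\tau(1-w')\,.
\]
As $w'\le w<1$, this is the required inequality
\begin{equation}
\frac{\tau'}{1-w'}\le\frac{\tau}{1-w}\,. \label{key}
\end{equation}

By c), at the start $w<1$ and $\tau/(1-w)=\theta<1$. By induction, $\tau'\le\tau'/(1-w')\le\theta$ at every iteration, so (\ref{gain}) and (\ref{mono}) give the first estimate in (\ref{rate}). Finally, $\|\bm X^{(s+1)}-\bm X^{(s)}\|_1\le V(\bm X^{(s)})$; we saw this for a row step, and a column step is symmetric. Summing the geometric series gives the limit $\bm X^\infty$ and the second estimate. The limit is admissible by continuity. $\Box$
\end{pf}

\begin{lemma}\label{lem}
Let $\bm X$ be non-negative with no zero column, and let $\tau=\tau(\bm X)$. Let $y_{ij}=u_ix_{ij}$, where $u_i>0$ and $\min_iu_i\ge(1-w)\max_iu_i$ for some $w\in[0,1)$. Then
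\[
\tau(\bm Y)\le\frac{\tau}{1-w+\tau w}\,.
\]
\end{lemma}

\begin{pf}
A common factor of the $u_i$ does not affect $\tau(\bm Y)$, so let $1-w\le u_i\le1$. Fix two normalized columns $\bm\pi_j$, $\bm\pi_k$ of $\bm X$. By (\ref{tau}), each is the sum of their common part $z_i=\min(\pi_{ij},\pi_{ik})$, of mass at least $1-\tau$, and a non-negative remainder of mass at most $\tau$. After multiplication by the $u_i$, the common part has mass
\[
S=\sum_iu_iz_i\ge(1-w)(1-\tau)\,,
\]
and each of the two columns has mass at most $S+\tau$. Hence $\pi_{ij}(\bm Y)$ and $\pi_{ik}(\bm Y)$ are both at least $u_iz_i/(S+\tau)$, and
\[
1-\sum_i\min\big(\pi_{ij}(\bm Y),\pi_{ik}(\bm Y)\big)\le\frac{\tau}{S+\tau}\le\frac{\tau}{1-w+\tau w}\,.\qquad\Box
\]
\end{pf}

\begin{rmk}\label{compare}
Theorem~\ref{main} contains Theorems 1 and 2 of \cite{RGG}. Put $\epsilon=\epsilon_p(\bm A)$ and $w=V(\bm A)/p_{\min}$. Besides a) and b), the hypothesis there is that $\epsilon>0$ and $w\,(1+O(w))\le\epsilon/2$. The $O$-term is made explicit in the proof of Lemma~1 of \cite{RGG}, where $w<1$ and the condition reads
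\[
\frac{2w}{1+(1+\epsilon)w}\left(\frac{1+w}{1-w}\right)^{2}\le\epsilon\,.
\]
Since $(1+w)^2\ge1+(1+\epsilon)w$, this forces $w\le\epsilon/2$. Our condition c) asks only for $w<\epsilon$.
\end{rmk}

\begin{rmk}
The ratio per iteration obtained in \cite{RGG} is $1-\alpha$, where $\alpha$ is defined as
\[
\alpha=\epsilon\,\frac{1-w}{1+w}\cdot\frac{2w}{1-w_1}
\]
with a certain $w_1\in[0,w]$. For $w\le\epsilon/2$ we have
\[
\alpha\le2\epsilon w\le\frac{\epsilon}{2(1-w)}\le\frac{\epsilon-w}{1-w}=1-\theta\,,
\]
so our ratio is never worse. As $w\to0$, the ratio $1-\alpha$ tends to 1, whereas $\theta$ tends to $1-\epsilon$.
\end{rmk}

\begin{rmk}
By (\ref{tau}), condition c) can be tested in $O(nm^2)$ operations, without enumerating subsets. By (\ref{key}), once it holds for some $\bm X^{(2t)}$, it holds after every later iteration.
\end{rmk}

\begin{cor}
Under the conditions of Theorem~\ref{main},
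\[
J(\bm X^{(2t)})\le2\,V(\bm A)\,\frac{1-\theta^{t}}{1-\theta}\,,\qquad t=1,2,\dots
\]
\end{cor}

\begin{pf}
We have $J(\bm X^{(2t)})\le\|\bm X^{(2t)}-\bm A\|_1\le\sum_{s<2t}V(\bm X^{(s)})$, and (\ref{rate}) applies. $\Box$
\end{pf}

\section{Estimation of the convergence region by relative errors}

\noindent
This section is not needed for Theorem~\ref{main}. Condition c) compares the total error of all rows and columns with the smallest required row total, which is restrictive for large matrices. If the columns are already balanced, as they are after any iteration, only the relative errors matter. With $\rho_i=r_i(\bm X)/p_i$ as before, put
\[
K(\bm X)=\frac{\max_i\rho_i}{\min_i\rho_i}\,.
\]

\begin{theorem}\label{rel}
Assume (\ref{balance}), a), b) and $\bm c(\bm A)=\bm q$. If $\kappa\equiv\tau(\bm A)K(\bm A)<1$, then the sequence (\ref{alg}) converges to an admissible matrix, and
\[
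V(\bm X^{(2t)})\le\kappa^{t}\,\big(K(\bm A)-1\big)\sum_ip_i\,,\qquad t=0,1,2,\dots
\]
\end{theorem}

\begin{pf}
Consider an iteration $\bm X\to\bm Y\to\bm X'$ with $\bm c(\bm X)=\bm q$, using primes as before, and put $L=1+\tau(K-1)$. The row multipliers are proportional to numbers $u_i\in[1,K]$. The column multipliers $q_j/c_j(\bm Y)$ are then inversely proportional to $b_j=\sum_iu_i\pi_{ij}(\bm X)$. We have
\[
b_j\ge1\,,\qquad b_k-b_j=\sum_i(u_i-1)(\pi_{ik}-\pi_{ij})\le\tau(K-1)\,,
\]
so the ratio of any two column multipliers is at most $L$. Each $r_i(\bm X')/p_i$ is an average of these multipliers, with weights $y_{ij}/p_i$. Hence $K'\le L$.

Lemma~\ref{lem} with $w=1-1/K$ gives $\tau'\le\tau K/L$, and therefore $\tau'K'\le\tau K$. So at every iteration $\tau\le\tau K\le\kappa$ and $K'-1\le\kappa\,(K-1)$. Since $\sum_ip_i\rho_i=\sum_ip_i$, we have $\min_i\rho_i\le1\le\max_i\rho_i$. Thus $|\rho_i-1|\le K-1$ and $V(\bm X)\le(K-1)\sum_ip_i$, which proves the estimate. Convergence follows as in Theorem~\ref{main}. $\Box$
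\end{pf}

\begin{rmk}
Let $0<\epsilon<1$, $\eta>0$, $M\ge1+2\eta$, and take
\[
\bm A=\begin{pmatrix}M&\epsilon\\0&1-\epsilon\end{pmatrix},\qquad \bm p=(M-\eta,\;1+\eta)\,,\qquad \bm q=(M,\;1)\,.
\]
There is no admissible matrix, because it would have $x_{22}=1+\eta>q_2$. Here $\epsilon_p(\bm A)=\epsilon$, and as $\eta\to0$, $M\to\infty$,
\[
\tau(\bm A)K(\bm A)=\frac{(M+\epsilon)(1+\eta)}{M-\eta}\to1\,,\qquad
\frac{V(\bm A)}{\epsilon_p(\bm A)\,p_{\min}}=\frac{2(\epsilon+\eta)}{\epsilon\,(1+\eta)}\to2\,.
\]
So the threshold 1 in Theorem~\ref{rel} cannot be raised, and the threshold in c) cannot be raised by a factor greater than 2. We do not claim that c) itself is optimal.
\end{rmk}

\section{Conclusions}

\noindent
The speed of alternating balancing has a long literature. Franklin and Lorenz \cite{FL} proved geometric convergence for strictly positive matrices by means of Hilbert's projective metric. For matrices with zeros, Soules \cite{Soules} and Knight \cite{Knight} studied the asymptotic rate, and Qu, Galichon, Gao and Ugander \cite{QGGU} proved global geometric convergence. These results on matrices with zeros presuppose that an exact scaling exists, and their rates depend on that scaling. Consistency of the constraints alone does not give a geometric rate; see \cite{Wang}. The criterion of \cite{RGG} is of a different kind, since it yields both consistency and a rate from the initial data.

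The closest relative of Theorem~\ref{rel} that we know is due to He \cite{He}. For square matrices with unit totals, he shows by an expansion argument that an exact scaling exists if $K\sigma^2<1$, where $\sigma$ is the second singular value of a normalization of $\bm A$. In that setting his condition covers ours, by the standard bound $\sigma^2\le\tau$. Theorem~\ref{rel} adds arbitrary totals and an explicit ratio.

Several ingredients of our proof are known. Inequalities (\ref{mono}) and (\ref{gain}) appear in \cite{RGG}. The first is the monotonicity of the $L_1$-error used by Pukelsheim \cite{Pukelsheim}, and the second is an instance of Dobrushin's contraction inequality \cite{Dobrushin}. Contraction coefficients of Markov transitions are also applied to Sinkhorn's algorithm in \cite{ADM}. Splitting off the common part of two distributions is Doeblin's classical device, and estimates similar to Lemma~\ref{lem} are familiar from the stability of Bayes' formula \cite{Sprungk}. The averaging step in the proof of Theorem~\ref{rel} goes back to Sinkhorn \cite{Sinkhorn}.

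What we have not seen elsewhere is the monotonicity of $\tau/(1-w)$ and of $\tau K$. It reduces the convergence analysis to a single iteration, and the initial value of the monotone quantity serves both as the criterion and as the ratio of the progression.

\end{document}
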